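\documentclass[aps,prl,preprint,groupedaddress]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Short Proof of the Fourth-Moment Transition in Row-Independent Temporally Correlated Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider symmetric random matrices whose rows, on and above the diagonal, are independent stationary Gaussian sequences with mean zero, variance one and autocovariance $d_t$. For $d_t=(1+t)^{-\gamma}$, Hisakado and Kaneko showed that the limiting fourth spectral moment equals $2+\frac43(\zeta(2\gamma)-1)$ for $\gamma>1/2$ and is infinite for $0<\gamma\le1/2$. We prove this by removing the first row and squaring a $2\times2$ block matrix. There is no sum over pairings and no error term to estimate. The result is a closed formula for the fourth moment, valid for every matrix size $N$ and every autocovariance, and both phases follow from it by monotone convergence. The formula also gives the critical exponents, the exact amplitude for $0<\gamma<1/2$, and the growth $\frac43\log N$ at $\gamma=1/2$.
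\end{abstract}

\maketitle

\section{I. Introduction}

The spectrum of a large symmetric matrix with independent standard Gaussian entries follows, after rescaling, the semicircle law, whose fourth moment is $2$ \cite{Meh}. When the rows are time series, temporal correlation changes the spectrum. Merlev\`ede and Peligrad \cite{MP} studied symmetric matrices whose triangular part has independent rows, possibly with long memory. Under regularity conditions they showed that the empirical spectral distribution asymptotically depends only on the covariances. Hisakado and Kaneko found moment transitions driven by power-law correlation in Wishart matrices \cite{HKW} and in Wigner matrices folded from a single time series \cite{HKF}. Saberi and Moessner \cite{SM} describe related transitions for entries drawn from a planar random field.

In \cite{HK}, Hisakado and Kaneko treat the matrix $S$ built from independent stationary Gaussian rows with autocovariance $d_t=(1+t)^{-\gamma}$, $\gamma>0$ (Definition~\ref{def:ens} below). Their main theorem, Proposition~14 of \cite{HK}, states that
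\begin{equation}
\mu_4(\infty,\gamma):=\lim_{N\to\infty}\frac1N\,\E\Tr S^4=
\begin{cases}
2+\frac43\bigl(\zeta(2\gamma)-1\bigr), & \gamma>\frac12,\\[2pt]
+\infty, & 0<\gamma\le\frac12.
\end{cases}
\label{eq:main}
\end{equation}
Their proof, the only one we know for this ensemble, has three parts. First, Wick's theorem splits the trace into three sums over four indices. Second, the limit of the two non-crossing sums is taken from \cite{HKF}, where it is calculated for the folded matrix from the limiting proportion of correlated index pairs. Third, the crossing sum $\Xi_N$ is shown to be negligible. This uses the Cauchy--Schwarz inequality and the asymptotics of another four-index sum, worked out separately above and below $\gamma=1/2$ (Appendix~C.6 of \cite{HK}).

We replace all three parts by one recursion in the matrix size. Deleting the first row and column leaves a smaller matrix of the same ensemble, independent of what was deleted. The resulting change in the expected trace can be written down exactly. Adding up the changes gives, for Gaussian rows with any autocovariance normalized by $d_0=1$,
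\begin{equation}
\frac1N\,\E\Tr S^4
=2+\frac1N+\frac43\sum_{t=1}^{N-1}\frac{(N-t)(N-t+1)(N-t+2)}{N^3}\,d_t^2 .
\label{eq:exact}
\end{equation}
The fraction multiplying $d_t^2$ increases to $1$ with $N$, and Eq.~\eqref{eq:main} follows. The crossing sum never appears. Equation~\eqref{eq:exact} also proves the sub-critical amplitude, which is left as a leading-order estimate in \cite{HK}, and gives the growth rate at the critical point.

The limiting value $2+\frac43\sum_t d_t^2$ and the critical exponents are due to \cite{HKF,HK}. Our Lemma~\ref{lem:square} appears, as an approximation, in the proof sketch of Proposition~18 of \cite{HK}. Deleting a row and a column is a standard device in resolvent proofs of the semicircle law \cite{AGZ,BS}. What we add is the observation that this device computes the fourth moment of the present ensemble exactly. The proof relies on no result from these works.

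Section~II defines the ensemble and proves Eq.~\eqref{eq:exact}. Section~III deduces the transition and its exponents, and Section~IV concludes. The two appendices contain by-products that the main proof does not need.

\section{II. Fourth Moment of the Row-Independent Ensemble}

\subsection{A. The Ensemble and Its Mean Square}

\begin{definition}[Row-independent matrix \cite{HK}]
\label{def:ens}
Let $(d_t)_{t\ge0}$ be an autocovariance sequence with $d_0=1$. Take independent centered Gaussian vectors $(\eta_i(j))_{j=i}^N$, $i=1,\dots,N$, with $\E[\eta_i(j)\eta_i(k)]=d_{|j-k|}$. Define $X=X_N$, $S$ and $\mu_4(N)$ by
\[
X_{ij}=X_{ji}:=\eta_i(j)\quad(i\le j),\qquad
S:=\frac{X}{\sqrt N},\qquad
\mu_4(N):=\frac1N\,\E\Tr S^4 .
\]
\end{definition}

The exponential decay case is $d_t=\rho^t$ with $|\rho|<1$. The power-law case is $d_t=(1+t)^{-\gamma}$ with $\gamma>0$, and there we write $\mu_4(N,\gamma)$. As noted in \cite{HK}, the latter sequence is an autocovariance because it is a positive mixture of exponential ones: $(1+t)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty s^{\gamma-1}e^{-s}e^{-st}\,ds$. A scale factor $\sigma$ in $S$ only multiplies $\mu_4(N)$ by $\sigma^4$, so we omit it.

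\begin{lemma}[Mean square]
\label{lem:square}
We have $\E(X_N^2)_{aa}=N$, and $\E(X_N^2)_{ab}=a\,d_{b-a}$ for $a<b$.
\end{lemma}

\begin{proof}
Write $(X^2)_{ab}=\sum_cX_{ac}X_{cb}$. If $a=b$, each term has mean $1$. If $a<b$, the two factors belong to $\eta_{\min(a,c)}$ and $\eta_{\min(b,c)}$. For $c\le a$ these are the same vector, and the term has mean $d_{b-a}$. For $c>a$ they are independent, and the term has mean $0$.
\end{proof}

\subsection{B. Removing the First Row}

\begin{proposition}[Closed form at finite $N$]
\label{prop:exact}
For the ensemble of Definition~\ref{def:ens}, Eq.~\eqref{eq:exact} holds for every $N\ge1$.
\end{proposition}

\begin{proof}
Put $T_n:=\E\Tr X_n^4$ and $T_0:=0$, so that $\mu_4(N)=T_N/N^3$. Split off the first row and column of $X_n$:
\[
X_n=\begin{pmatrix}x&v^T\\ v&Y\end{pmatrix},\qquad
X_n^2=\begin{pmatrix}R&(xv+Yv)^T\\ xv+Yv&vv^T+Y^2\end{pmatrix},\qquad
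R:=x^2+|v|^2 .
\]
Here $Y$ has the law of $X_{n-1}$ and is independent of $(x,v)$. Since $\Tr X_n^4$ is the sum of the squared entries of $X_n^2$,
\begin{align}
\Tr X_n^4&=R^2+2|xv+Yv|^2+|v|^4+2v^TY^2v+\Tr Y^4\notag\\
&=\Tr Y^4+4v^TY^2v+2R^2-x^4+4x\,v^TYv .
\label{eq:block}
\end{align}
The last term has mean zero, by independence and $\E Y=0$. By independence and Lemma~\ref{lem:square} applied to $Y$,
\begin{equation}
\E[v^TY^2v]=\sum_{a,b=1}^{n-1}d_{|a-b|}\,\E(Y^2)_{ab}
=(n-1)^2+\sum_{t=1}^{n-1}(n-t-1)(n-t)\,d_t^2 ,
\label{eq:mixed}
\end{equation}
because the pairs with $|a-b|=t$ contribute $2d_t^2\sum_{a=1}^{n-1-t}a$.

Standard jointly Gaussian variables $g,h$ with correlation $r$ satisfy $\E[g^2h^2]=1+2r^2$, as one sees by writing $h=rg+\sqrt{1-r^2}\,g'$ with $g'$ an independent copy of $g$. Hence $\E x^4=3$ and
\begin{equation}
\E R^2=\sum_{a,b=1}^n\bigl(1+2d_{|a-b|}^2\bigr)=n^2+2n+4\sum_{t=1}^{n-1}(n-t)\,d_t^2 .
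\label{eq:row}
\end{equation}
The expectation of Eq.~\eqref{eq:block} is therefore
\[
T_n-T_{n-1}=6n^2-4n+1+4\sum_{t=1}^{n-1}(n-t)(n-t+1)\,d_t^2 .
\]
Summing over $n=1,\dots,N$, with $\sum_{m=1}^Mm(m+1)=\frac13M(M+1)(M+2)$, we obtain
\[
T_N=2N^3+N^2+\frac43\sum_{t=1}^{N-1}(N-t)(N-t+1)(N-t+2)\,d_t^2 .
\]
Dividing by $N^3$ gives Eq.~\eqref{eq:exact}.
\end{proof}

\begin{remark}[Consistency checks]
The formula gives $T_1=3$ and $T_2=20+8d_1^2$, as does direct expansion. For $\gamma=1.5$ and $N=50$ it gives $\E\Tr S^4\approx113.69$. This agrees with the sum $112.31+1.380$ of the two contributions listed in Table~II of \cite{HK}.
\end{remark}

\section{III. Phase Transition of the Fourth Moment}

\subsection{A. The $N\to\infty$ Limit}

Write Eq.~\eqref{eq:exact} as
\begin{equation}
\mu_4(N)=2+\frac1N+\frac43\sum_{t\ge1}w_N(t)\,d_t^2 ,
\label{eq:weights}
\end{equation}
where
\[
w_N(t):=\Bigl(1-\frac tN\Bigr)\Bigl(1-\frac{t-1}N\Bigr)\Bigl(1-\frac{t-2}N\Bigr)\quad(t<N),
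\qquad w_N(t):=0\quad(t\ge N).
\]

\begin{theorem}[Fourth-moment transition]
\label{thm:main}
For the ensemble of Definition~\ref{def:ens},
\begin{equation}
\lim_{N\to\infty}\mu_4(N)=2+\frac43\sum_{t\ge1}d_t^2\ \in[2,\infty].
\label{eq:limit}
\end{equation}
In the power-law case this is Eq.~\eqref{eq:main}. Thus the limit is a real-analytic function of $\gamma$ for $\gamma>1/2$, and is infinite for $0<\gamma\le1/2$.
\end{theorem}

\begin{proof}
For each $t$, the weight $w_N(t)$ is nonnegative and increases to $1$ with $N$. For $t\ge2$ this holds factor by factor, and $w_N(1)=1-N^{-2}$. Monotone convergence in Eq.~\eqref{eq:weights} gives Eq.~\eqref{eq:limit}. Finally, $\sum_{t\ge1}(1+t)^{-2\gamma}$ equals the analytic function $\zeta(2\gamma)-1$ for $\gamma>1/2$, and diverges otherwise.
\end{proof}

This completes the proof of the main theorem.

\subsection{B. Critical Exponents}

\begin{corollary}[Exponential decay case]
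\label{cor:ar}
If $d_t=\rho^t$ with $|\rho|<1$, then $\mu_4(N)\to2+\frac43\,\rho^2/(1-\rho^2)$. As $\rho\to1^-$, this limit is asymptotic to $\frac23(1-\rho)^{-1}$.
\end{corollary}

\begin{proof}
Sum the geometric series in Eq.~\eqref{eq:limit}.
\end{proof}

\begin{corollary}[Power-law case]
\label{cor:exp}
Let $d_t=(1+t)^{-\gamma}$, and let $B$ denote the beta function.
\begin{enumerate}
\item[(i)] As $\gamma\to\frac12^+$, $\ \mu_4(\infty,\gamma)\sim\frac23\,(\gamma-\frac12)^{-1}$.
\item[(ii)] As $N\to\infty$, $\ \mu_4(N,\frac12)=\frac43\log N+O(1)$.
\item[(iii)] For fixed $0<\gamma<\frac12$, as $N\to\infty$, $\ \mu_4(N,\gamma)-2\sim\frac43\,B(1-2\gamma,4)\,N^{1-2\gamma}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Use $\zeta(s)\sim(s-1)^{-1}$ as $s\to1^+$ in Eq.~\eqref{eq:main}.

(ii) For $t<N$ we have $1-3t/N\le(1-t/N)^3\le w_N(t)\le1$. Hence $\sum_tw_N(t)/(1+t)$ differs by at most $3$ from $\sum_{t=1}^{N-1}1/(1+t)=\log N+O(1)$.

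(iii) Write the sum as the integral of a step function:
\[
N^{2\gamma-1}\sum_{t=1}^Nw_N(t)\,(1+t)^{-2\gamma}
=\int_0^1w_N(\lceil Nu\rceil)\Bigl(\frac{1+\lceil Nu\rceil}{N}\Bigr)^{-2\gamma}du .
\]
The integrand tends to $(1-u)^3u^{-2\gamma}$ and is bounded by the integrable function $u^{-2\gamma}$. By dominated convergence the integral tends to $B(1-2\gamma,4)$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:ar} and parts (i) and (iii) of Corollary~\ref{cor:exp} are Propositions~3, 17 and 18 of \cite{HK}. Part (iii) shows that the amplitude proposed there is exact.
\end{remark}

\section{IV. Concluding Remarks}

For independent stationary Gaussian rows, the fourth moment is $2+1/N$ plus a sum of squared autocovariances with explicit cubic weights. We obtained this from the square of one block matrix, the independence of the rows, and the identity $\E[g^2h^2]=1+2r^2$. The transition at $\gamma_c=1/2$ is then the convergence threshold of $\sum_td_t^2$. Table~\ref{tab:summary} collects the regimes. We have not addressed the limiting density or the Tracy--Widom conjecture of \cite{HK}.

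\begin{table}[h]
\centering
\caption{Leading behavior of $\mu_4(N)$ as $N\to\infty$ for the ensemble of Definition~\ref{def:ens}.}
\label{tab:summary}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline\hline
Autocovariance & Range & $\mu_4(N)$\\
\hline
$\rho^t$ & $|\rho|<1$ & $2+\frac43\rho^2/(1-\rho^2)$\\
$(1+t)^{-\gamma}$ & $\gamma>1/2$ & $2+\frac43(\zeta(2\gamma)-1)$\\
$(1+t)^{-\gamma}$ & $\gamma=1/2$ & $\frac43\log N$\\
$(1+t)^{-\gamma}$ & $0<\gamma<1/2$ & $\frac43B(1-2\gamma,4)\,N^{1-2\gamma}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Appendix A. Non-Gaussian Rows}

Gaussianity was used only to evaluate $\E x^4$ and $\E R^2$. The same proof therefore covers rows for which Wick's theorem is not available.

\begin{proposition}[Ergodic rows]
In Definition~\ref{def:ens}, let the $\eta_i$ be segments of independent copies of a strictly stationary ergodic sequence with mean $0$, variance $1$, finite fourth moment and autocovariance $d_t$. Then Eq.~\eqref{eq:limit} still holds.
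\end{proposition}

\begin{proof}
Lemma~\ref{lem:square} and Eqs.~\eqref{eq:block} and \eqref{eq:mixed} are unchanged, and $\E x^4$ is a constant. Von Neumann's ergodic theorem \cite{Wal} states that the averages of a square-integrable stationary ergodic sequence converge in $L^2$ to its mean. Applied to $\eta_1(j)^2$, it gives $R/n\to1$ in $L^2$, so $\E R^2=n^2+o(n^2)$. Hence
\[
T_n-T_{n-1}=6n^2+o(n^2)+4\sum_{t=1}^{n-1}(n-t-1)(n-t)\,d_t^2 .
\]
Summing over $n\le N$ gives $\mu_4(N)=2+o(1)+\frac43\sum_{t\ge1}w_N(t+1)\,d_t^2$, and monotone convergence applies as before.
\end{proof}

\section{Appendix B. The Largest Eigenvalue and Higher Moments}

Corollary~15 of \cite{HK} draws from Eq.~\eqref{eq:main} the conclusion that $\E\lambda_{\max}(S)^4\to\infty$ for $\gamma\le1/2$. Lemma~\ref{lem:square} alone gives this on a larger range.

\begin{proposition}[Lower bounds from the mean square]
\label{prop:top}
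Consider the Gaussian power-law ensemble.
\begin{enumerate}
\item[(i)] If $0<\gamma\le1$, then $\E\lambda_{\max}(S)^4\to\infty$.
\item[(ii)] If $k\ge2$ is an integer and $0<\gamma<1-1/k$, then $N^{-1}\E\Tr S^{2k}\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=N^{-1/2}(1,\dots,1)^T$, and let $\|S\|$ be the operator norm. By Lemma~\ref{lem:square},
\[
\E\|S\|^2\ge\E[u^TS^2u]=1+\frac1{N^2}\sum_{t=1}^{N-1}(N-t)(N-t+1)\,d_t
\ge1+\frac14\sum_{1\le t\le N/2}d_t .
\]
The right side diverges for $\gamma\le1$. For $\gamma<1$ it is at least $cN^{1-\gamma}$ with $c=c(\gamma)>0$.

Now $\|S\|=\max\{\lambda_{\max}(S),\lambda_{\max}(-S)\}$, and $-S$ has the same law as $S$. Thus $2\,\E\lambda_{\max}(S)^4\ge\E\|S\|^4\ge(\E\|S\|^2)^2$, which proves (i). For (ii), Jensen's inequality gives $\E\Tr S^{2k}\ge\E\|S\|^{2k}\ge c^kN^{k(1-\gamma)}$, and $k(1-\gamma)>1$.
\end{proof}

\begin{remark}[The threshold $1/2$ is specific to the fourth moment]
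By (ii), the sixth moment diverges for $1/2<\gamma<2/3$. The side statement in Proposition~11(i) of \cite{HK}, that all even moments have finite limits for $\gamma>1/2$, therefore does not hold. By (i), the largest eigenvalue is unbounded in $L^4$ for $1/2<\gamma\le1$, where the numerics of \cite{HK} were read as indicating a finite edge. Neither point affects Eq.~\eqref{eq:main}. Part (ii) is consistent with the thresholds $1-1/k$ conjectured in Appendix~C.5 of \cite{HK}, and with the analogous hierarchy in \cite{SM}.
\end{remark}

\end{document}
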